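\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{ex}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\e}{\mathbf{e}}
\allowdisplaybreaks

\begin{document}
\title{The Capacity of Keyless Secure Aggregation in Over-the-Air Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies over-the-air federated learning (OTA-FL) when the server must obtain the exact sum of the clients' updates and learn nothing else. The $m$ clients share a power-constrained Gaussian multiple access channel. They share no secret keys, and all but $r\ge2$ of them may collude with the server. We prove that for all $m$ and $r$, and every per-client signal-to-noise ratio $P\ge400$ (about 26 dB), the capacity of this task is exactly
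\[
\tfrac12\log\left(\tfrac1m+P\right)-\tfrac{\log r}{2(r-1)} .
\]
We also determine the exact tradeoff between rate and leakage. The converse holds for arbitrary codes, and rests on a form of the entropy power inequality that remains valid for discrete codewords. The matching algorithm has exponentially small error and leakage for every choice of updates, so it needs no assumption on the data or on the local computation.
\end{abstract}

\section{Introduction}

Federated learning (FL) \cite{mcmahan} keeps training data on the clients and sends only model updates to a server. Privacy is a main reason for this design. Individual updates can still expose the data, so secure aggregation protocols let the server see only their sum \cite{bonawitz}. Over separate links, information-theoretic security requires secret keys that are as long as the updates and are renewed in every round \cite{zhaosun}.

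Over-the-air FL (OTA-FL) offers another route. All clients transmit at once and the channel adds their signals, so the cost of a round need not grow with the number of clients. Yang, Qiu, Liu and Yener \cite{yang} showed that channel noise creates an error floor for unscaled analog transmission. They then adapted local computation and transmit power to approach noise-free training.

The noise can be removed completely by coding, since lattice codes deliver an exact sum over the air \cite{ng07,ng11}. However, the real sum of the codewords reveals more than the sum of the messages. Superposition alone therefore does not make coded aggregation private. This leads to a basic question: {\it at what rate can a noisy wireless channel deliver the exact aggregate, and nothing else, without any secret keys?}

We answer this question exactly above a fixed signal-to-noise ratio (SNR). For $m$ clients, of which at least $r$ are honest, and per-client SNR $P$, let
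\begin{equation}\label{eq:C0}
C_0=\frac12\log\Big(\frac1m+P\Big)-\frac{\log r}{2(r-1)} .
\end{equation}
Logarithms are natural. Our contributions are as follows.

\begin{itemize}
\item We prove that for $P\ge400$ no secure code has rate above $C_0$. The threshold depends on neither $m$ nor $r$, and no structure is imposed on the encoders. To our knowledge, the exact capacity was not known at any positive finite SNR, even for two clients.
\item We give an algorithm that attains every rate below $C_0$, at every SNR, with worst-case reliability and security. Relative to the lattice rate, security thus costs $\log r/(2(r-1))$ nats per channel use. This is half a bit for two honest clients and tends to zero as their number grows.
\item We find the capacity at each leakage rate $\lambda\in[0,\frac12\log r]$ when $P\geq400$. In particular, every code that operates at the lattice rate leaks at least $\frac12\log r$ nats per channel use.
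\end{itemize}

\section{Related Work}

Analog OTA-FL treats channel noise as an error term in the convergence analysis \cite{yang}, or as a source of differential privacy \cite{liu}. Information-theoretic limits on optimization over Gaussian channels appear in \cite{jha}. Our subject is the aggregation step itself.

Without a security constraint, compute-and-forward achieves the rate $\frac12\log(\frac1m+P)$, while the cut-set bound is $\frac12\log(1+P)$ \cite{ng11}. Non-Gaussian inputs can improve the achievable rate at low SNR \cite{zhu}.

Secure computation of a sum has mainly been studied for two users and an untrusted relay. He and Yener \cite{heyener} obtained strong secrecy one bit below the compute-and-forward rate. Vatedka, Kashyap and Thangaraj \cite{vkt} obtained strong secrecy with a loss of $\frac12\log(2e)$, and perfect secrecy at a lower rate. For the related two-hop channel, Ren et al.\ \cite{ren} reduced the loss to half a bit under weak secrecy, and showed asymptotic optimality at high SNR. Hayashi, Wadayama and V\'azquez-Castro \cite{hayashi} gave an analogous rate for finite-field inputs. For $m=2$, the expression \eqref{eq:C0} therefore has precedents as an achievable rate. We add an exact converse at finite SNR, and both directions for any number of clients and colluders.

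Our algorithm uses random linear hashing, analyzed as in \cite{osrb}. Conditions indexed by subspaces also arise for shared linear codes in \cite{lim}. Our converse uses the entropy power inequality (EPI) and the score projection method of Stam and Blachman \cite{stam}. Other EPIs for discrete variables appear in \cite{tao,hat}. Here we need one with the sharp constant in every dimension and an error term that the coding problem can absorb.

\section{System Model}

\subsection{Over-the-Air Federated Learning Model}
In one round, client $i\in[m]$ runs its local steps, then weights and quantizes its update. The result is an element $W_i$ of a finite abelian group $\G$, such as $\mathbb Z_q^d$. The server wants $S=\sum_iW_i$. To define capacity we take the $W_i$ independent and uniform, but our algorithm works for arbitrary updates.

Client $i$ has private randomness $K_i$. A public seed $\Theta$ is known to everyone, including the server. The updates, the $K_i$ and $\Theta$ are mutually independent. All parties follow the protocol, but the server may pool its view with those of $m-r$ clients, where $2\le r\le m$.

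\subsection{Communication Model}
Client $i$ sends $X_i=f_i(W_i,K_i,\Theta)\in\R^n$, and the server receives
\begin{equation}
Y=\sum_{i=1}^mX_i+Z,\qquad Z\sim\mathcal N(0,I_n),\qquad \|X_i\|^2\le nP .
\end{equation}
This is the uplink of \cite{yang} with equal received power limits and unit noise variance. As there, the downlink is not used during an uplink transmission.

A code has rate $\frac1n\log|\G|$, error probability $P_e=\Pr[\hat S(Y,\Theta)\ne S]$, and leakage
\begin{equation}\label{eq:leak}
\ell=\max_{A\subseteq[m],\,|A|=r} I(W_A;Y\mid S,W_{A^c},K_{A^c},\Theta).
\end{equation}
The capacity $C(\lambda)$ is the supremum of the limiting rates of code sequences with $n\to\infty$, $P_e\to0$ and $\limsup\ell/n\le\lambda$. The group is part of the code. We call $C(0)$ the secure aggregation capacity.

\section{Impacts of Channel Noise and Collusion on Secure Aggregation}

\subsection{A Converse for Arbitrary Codes}

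\begin{theorem}[Converse]\label{thm:conv}
Let $2\le r\le m$ and $P\ge400$. Every code, of any length $n$, satisfies
\[
(1-P_e)\log|\G|\le nC_0+\frac{\ell}{r-1}+\log2 .
\]
\end{theorem}

\begin{proof}[Proof Sketch]
The channel carries at most $\frac n2\log(1+mP)$ nats, and we bound from below the part that is not about $S$. Draw a second set of codewords from the posterior given $(Y,S)$. Either its sum is far from the true sum, which is itself costly, or it approximates the true sum well. In the second case, an EPI shows that it reveals about $\frac n2\log m$ nats about $m-1$ of the codewords. To a coalition it reveals about $\frac n2\log r$ nats about $r-1$ of the honest codewords. Security forces private randomness to cover the latter amount, at a cost of a $1/(r-1)$ share per client. The full proof is in Section~\ref{sec:proof}.
\end{proof}

\subsection{Why Superposition Leaks}

\begin{ex}
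{\em Two clients send $W_1,W_2\in\{0,\dots,q-1\}$ without coding or noise. If the sum modulo $q$ is $s$, the real sum is $s$ or $s+q$. The carry tells the server whether $W_1\le s$. For $r$ independent Gaussian inputs of equal power, the corresponding information is $I(X_2,\dots,X_r;X_1+\dots+X_r)=\frac n2\log r$.}
\end{ex}

For inputs with densities, the EPI shows that $\frac n2\log r$ is the minimum, on average over the omitted client. Codewords are discrete, however, and then this statement is false. For sparse binary inputs the information per channel use is close to zero. The main step of the converse, Proposition~\ref{prop:epi}, shows that any such saving is outweighed by the loss of entropy at the channel output.

\section{Algorithm Design}

Algorithm~\ref{alg} has as parameters an integer $B$, a power $P'<P$, a prime $p>mB$, and a number $d_0$ of parity checks. Updates lie in $\G=\F_p^d$. Each client sends a random vector whose linear hash encodes its update. All clients use the same hash, so the hash of the sum encodes the aggregate.

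\begin{algorithm}[ht]
\caption{Keyless Secure Over-the-Air Aggregation (one round).}\label{alg}
\begin{algorithmic}[1]
\STATE The seed consists of a uniform matrix $L\in\F_p^{(d_0+d)\times n}$ and uniform offsets $o_1,\dots,o_m\in\F_p^{d_0+d}$. Let $L_0$ be the first $d_0$ rows of $L$, and $L_1$ the remaining rows.
\FOR{each client $i\in[m]$}
\STATE Draw $\xi_i$ from $\mathrm{Bin}(B,\frac12)^{\otimes n}$ conditioned on $L\xi_i=o_i+(0,W_i)$.
\STATE Send $X_i=\sqrt{4P'/B}\,(\xi_i-\frac B2\mathbf 1)$. Send $0$ instead if no such $\xi_i$ exists or the power limit would be exceeded.
\ENDFOR
\STATE The server writes $\sum_io_i=(s_0,s_1)$. Among the solutions of $L_0\tau=s_0$, it picks the most likely value $\hat\tau$ of $\tau=\sum_i\xi_i$ given $Y$, under the binomial prior. It outputs $L_1\hat\tau-s_1$.
\end{algorithmic}
\end{algorithm}

The \emph{view} of a coalition consists of $Y$, $\Theta$, and the updates and private randomness of its members.

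\begin{theorem}[Achievability]\label{thm:ach}
Let $2\le r\le m$ and $0<R<C_0$. For every large enough prime $p$, Algorithm~\ref{alg} can be run at rate tending to $R$ so that, for some $\gamma>0$ and all large $n$:
\begin{enumerate}
\item For every fixed tuple of updates, the error probability is at most $e^{-\gamma n}$.
\item Consider a coalition of the server and at most $m-r$ clients. If two tuples of updates agree on these clients and have the same sum, then the two views are within $e^{-\gamma n}$ in total variation.
\end{enumerate}
Moreover, if $C_0>0$, then $C(\lambda)\ge C_0+\lambda/(r-1)$ for $0\le\lambda\le\frac12\log r$.
\end{theorem}

\begin{proof}[Proof Sketch]
Given the sum of the $r$ honest vectors, we need $r-1$ of their hashes to be jointly uniform. Because the hash is shared, this imposes one entropy condition for each subspace of linear combinations of the clients. Submodularity and permutation symmetry show that the condition for the whole space implies all the others. That condition yields \eqref{eq:C0}. The full proof is in Section~\ref{sec:proof}.
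\end{proof}

Together, the two theorems give our main result.

\begin{corollary}[Capacity]\label{cor}
For all $2\le r\le m$, $P\ge400$ and $0\le\lambda\le\frac12\log r$,
\[
C(\lambda)=\frac12\log\Big(\frac1m+P\Big)-\frac{\frac12\log r-\lambda}{r-1}.
\]
\end{corollary}

To apply this to training, quantize each of the $d$ coordinates to $q$ levels and take $p>m(q-1)$. The server then recovers the integer sum. With a fresh seed in each of $T$ rounds, the iterates equal those of the same quantized method on noiseless links, except with probability $Te^{-\gamma n}$. This holds for any data distributions and any numbers of local steps.

For fine quantization ($d\to\infty$, then $q\to\infty$), a round takes $(1+o(1))\,d\log q/C_0$ channel uses. When $P\ge400$, this is optimal even if the server is entitled to the integer sum. Indeed, that sum gives a coalition at most $d\log r$ nats beyond the sum modulo $q$, so Theorem~\ref{thm:conv} applies with $\ell$ increased by $d\log r$.

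\section{Numerical Results}

Table~\ref{tab} evaluates the formulas at 30 dB. For $m=2$, the strong secrecy rates of \cite{heyener} and \cite{vkt} at this SNR are $3.983$ and $3.762$ bits. With $100$ clients, half of them colluding, the secure capacity is within $1.2\%$ of the single-user capacity of $4.984$ bits.

\begin{table}[ht]
\caption{Rates in bits per real channel use at $P=1000$.}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|}\hline
$m$&$r$&Lattice rate&Least leakage at the lattice rate&Secure capacity\\\hline
2&2&4.983&0.500&4.483\\
10&5&4.983&1.161&4.693\\
10&10&4.983&1.661&4.798\\
100&2&4.983&0.500&4.483\\
100&50&4.983&2.822&4.925\\
100&100&4.983&3.322&4.949\\\hline
\end{tabular}
\end{table}

\section{Conclusion}

We determined the capacity of keyless secure aggregation over the Gaussian multiple access channel for $P\ge400$, with any number of clients and colluders, together with its tradeoff against leakage. The constant $400$ is not optimized. Some threshold is necessary, since \eqref{eq:C0} is negative for small $P$. We have not settled lower SNRs, unequal power limits, or feedback within a round, and Algorithm~\ref{alg} is not computationally efficient.

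\section{Proof}\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:conv}}

We show that $I(S;Y)\le nC_0+\bar\ell/(r-1)$ for codes without a seed, where $\bar\ell$ is the average over $A$ of the terms in \eqref{eq:leak}. Applying this for each value of $\Theta$, averaging, and using Fano's inequality proves the theorem.

We may assume that $\E X_i=0$ and $\E\|X_i\|^2=nP$; the proof uses the power constraint only through these moments. To arrange this, subtract the mean of $X_i$. Then add an independent symmetric vector that carries the missing energy and vanishes with probability $1-\epsilon$. The term for $A$ in \eqref{eq:leak} equals $I(W_A;\sum_{A}X_i+Z\mid\sum_AW_i)$. Since $\G$ is finite, this term and $I(S;Y)$ are continuous in total variation, so we can let $\epsilon\to0$ at the end.

Write $X=(X_1,\dots,X_m)$ and $W=(W_1,\dots,W_m)$. From here through Section~\ref{sec:prop}, \emph{every quantity that refers to particular client indices is averaged over the $m!$ relabelings of the clients}, unless stated otherwise.

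\emph{Step 1: resampling.} Given $(Y,S)$, draw $X'$ from the conditional law of $X$, independently of $(W,X)$. Set
\[
V=(S,X'),\qquad T=\sum_iX_i,\qquad U=\sum_iX_i',\qquad \e=T-U,\qquad D=\E\|\e\|^2 .
\]
Let $\delta=\mathrm{KL}(P_Y\|\mathcal N(0,(1+mP)I_n))$. Then
\begin{equation}\label{eq:a}
I(S;Y)=I(X;Y)-I(X;Y|S)=\tfrac n2\log(1+mP)-\delta-I(X;Y|S).
\end{equation}
The triples $(X,Y,S)$ and $(X',Y,S)$ have the same law. Hence $h(Y|V)=\frac n2\log(2\pi e)$, and both $Y-T$ and $Y-U$ are standard Gaussian. By the parallelogram law, $\E\|Y-(T+U)/2\|^2=n-D/4$. Bounding entropy by cross-entropy with the standard Gaussian gives $h(Y|X,V)\le\frac n2\log(2\pi e)-D/8$. Therefore
\begin{equation}\label{eq:b}
I(X;Y|S)=I(X;V|S)+I(X;Y|V)\ge I(X;V|S)+D/8 .
\end{equation}
This is a coupling form of the Bhattacharyya bound on the entropy of a mixture \cite{kt}.

\emph{Step 2: security.} Define
\begin{gather*}
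V_k=(V,X_{>k}),\qquad J_k=I(X_{2:k};V_k),\\
g_k=I(X_{1:k};V\mid W,X_{>k}),\qquad \ell_k=I(W_{2:k};V\mid W_{>k},X_{>k}).
\end{gather*}
The pairs $(W_i,X_i)$ are independent. Thus for $k\ge2$,
\begin{align}
g_k-g_1&=I(X_{2:k};V\mid W,X_{>k})\ge I(X_{2:k};V\mid W_{2:m},X_{>k})\nonumber\\
&=I(X_{2:k},W_{2:k};V\mid W_{>k},X_{>k})-\ell_k\ \ge\ J_k-\ell_k .\label{eq:g}
\end{align}
Independence also gives $I(X_i;V\mid W,X_{>i})\le I(X_i;V\mid W,(X_j)_{j\ne i})$. Summing over $i\le r$ yields $g_r\le rg_1$. With \eqref{eq:g}, this gives $g_1\ge(J_r-\ell_r)/(r-1)$.

The sum $S$ is independent of $(W_{2:m},X_{2:m})$, and $V$ is generated from $(Y,S)$. Hence $\ell_m=I(W;V|S)$ and
\[
\ell_r\le I(W_{2:r};Y\mid S,W_{>r},X_{>r})=\bar\ell .
\]
Given $(X,S)$, the variable $V$ is independent of $W$. Using \eqref{eq:g} with $k=m$, we get
\begin{equation}\label{eq:c}
I(X;V|S)=I(X,W;V|S)=\ell_m+g_m\ge J_m+g_1\ge J_m+\frac{J_r-\bar\ell}{r-1}.
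\end{equation}

\emph{Step 3: entropy power.} Put $\Gamma_k=J_k-\frac n2\log k$. By \eqref{eq:a}, \eqref{eq:b} and \eqref{eq:c},
\[
I(S;Y)\le nC_0+\frac{\bar\ell}{r-1}-\Big(\delta+\Gamma_m+\frac{\Gamma_r}{r-1}+\frac D8\Big).
\]
The next proposition completes the proof. \qed

\begin{prop}\label{prop:epi}
If $P\ge400$, then $\delta+\Gamma_m+\Gamma_r/(r-1)+D/8\ge0$.
\end{prop}

\subsection{Two Lemmas}

Below, $G,G',G_i$ are standard Gaussian vectors, independent of each other and of all earlier variables. Let $A$ be a tuple of linear combinations of the $X_i$, of $\e$, and of such vectors. Its \emph{reference} $A^\circ$ is obtained by replacing the $X_i$ with independent $\mathcal N(0,PI_n)$ vectors and $\e$ with $0$. Define
\[
\Delta(A)=\mathrm{KL}(P_A\|P_{A^\circ}),\qquad \Delta(A|V)=\E\,\mathrm{KL}(P_{A|V}\|P_{A^\circ}).
\]
By data processing, neither increases under linear maps or the addition of fresh Gaussian noise. For the original labeling, let $b_i(u)=\Delta(X_i+\sqrt uG)$. The average $b(u)=\frac1m\sum_ib_i(u)$ is nonnegative and nonincreasing in $u$.

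We use two further facts. First, for fresh $G$ and $t>0$,
\begin{equation}\label{eq:shift}
\Delta(A\pm\e+\sqrt tG,\,A')\le\Delta(A,A')+\frac D{2t}.
\end{equation}
To see this, apply the chain rule to $(A,A',\pm\e+\sqrt tG)$. By convexity the last term is at most $\E\|\e\|^2/(2t)$, and data processing gives \eqref{eq:shift}.

Second, let $A,A'\in\R^n$ be independent, with independent references, and let one of them be centered. If $A^\circ$ carries a fraction $\theta$ of the variance of $A^\circ+A'^\circ$, then
\begin{equation}\label{eq:epi}
\Delta(A+A')\le\theta\Delta(A)+(1-\theta)\Delta(A').
\end{equation}
This is the EPI in the form $h(\sqrt\theta\zeta+\sqrt{1-\theta}\zeta')\ge\theta h(\zeta)+(1-\theta)h(\zeta')$ \cite{dct}, since second moments add.

The first lemma shows that the same noise can smooth all clients at once.

\begin{lemma}\label{lem:noise}
Fix a labeling and a set $I\subseteq[m]$. Let $a_i\in\R^q$ satisfy $\|a_i\|^2\le1/u$ for $i\in I$, and let $G$ be standard Gaussian in $\R^q\otimes\R^n$. Then
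\[
\Delta\Big(\sum_{i\in I}a_i\otimes X_i+G\Big)\le\Big(1+\frac uP\Big)\sum_{i\in I}b_i(u).
\]
\end{lemma}

\begin{proof}
Let $\mathsf A$ be the matrix with columns $a_i$. All matrices act on the first tensor factor. For $t\ge0$ set
\[
\Sigma=I_q+P\mathsf A\mathsf A^\top,\qquad \Omega_t=I_q+t\Sigma,\qquad u_t=(1+t)u+tP .
\]
Let $Y_t$ be $\mathsf AX_I$ plus independent Gaussian noise with covariance $\Omega_t$. Its reference has covariance $(1+t)\Sigma$. Let $\psi$ be its score, that is, the gradient of its log-density evaluated at $Y_t$.

Since $\Omega_t\succeq u_ta_ia_i^\top$, for each $i$ separately we can write the noise as $a_i\otimes B_i$ plus an independent remainder, with $B_i\sim\mathcal N(0,u_tI_n)$. Let $\phi_i$ be the score of $X_i+B_i$. Integration by parts gives the score projection identities
\[
a_i^\top\psi=\E[\phi_i|Y_t]=-\E[B_i|Y_t]/u_t,\qquad \E[\mathsf AX_I|Y_t]=Y_t+\Omega_t\psi .
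\]
Let $\rho_i=\phi_i+(X_i+B_i)/(P+u_t)$ and $\hat\rho_i=\E[\rho_i|Y_t]$, and write $j_i(u_t)=\E\|\rho_i\|^2$. The identities give $(P+u_t)\hat\rho_i=Pa_i^\top\psi+\E[X_i|Y_t]$, and hence
\[
(P+u_t)\mathsf A\hat\rho=(1+t)\Sigma\psi+Y_t .
\]
As $P+u_t=(1+t)(P+u)$, the score of $Y_t$ relative to its reference is $(P+u)\Sigma^{-1}\mathsf A\hat\rho$.

The integral form of de Bruijn's identity \cite{barron} now gives
\[
\Delta(Y_0)=\frac{(P+u)^2}2\int_0^\infty\E\|\Sigma^{-1/2}\mathsf A\hat\rho\|^2dt,\qquad b_i(u)=\frac12\int_u^\infty j_i(s)\,ds .
\]
Because $\mathsf A^\top\Sigma^{-1}\mathsf A$ has norm at most $1/P$, the first integrand is at most $\sum_ij_i(u_t)/P$. Substituting $s=u_t$, with $ds=(P+u)dt$, proves the lemma.
\end{proof}

The second lemma bounds $\Gamma_k$ by smoothed quantities. Adding independent noise to the sum would lose information even for Gaussian inputs. We avoid this loss by correlating the noise with one input. For $2\le k\le m$ and $i\le k$, let
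\[
T_k=\sum_{j\le k}X_j,\qquad U_k=T_k-\e,\qquad X_i^\perp=X_i-T_k/k,\qquad \mu=1-1/k .
\]
Note that $U_k=U-\sum_{j>k}X_j$ is a function of $V_k$. Let the rows of $\Pi$ be an orthonormal basis of $\{x\in\R^k:x_1=0,\ \sum_ix_i=0\}$.

\begin{lemma}\label{lem:tilt}
Let $0<\beta\le1$, $c=1-\beta\mu$ and $v=\beta cP$. Set
\[
N=-\beta X_1^\perp+\sqrt vG,\qquad F=cX_1-\e+\sqrt vG .
\]
Let $Q$ be either empty or equal to $\Pi X_{1:k}+\sqrt PG'$. Then
\[
\Gamma_k+\frac D{2cP}\ge\Delta(F)+\Delta(N,Q|V_k)-\Delta(U_k+N,Q).
\]
\end{lemma}

\begin{proof}
The chain rule and data processing give
\[
J_k\ge I(X_{2:k};U_k+N,Q)-I(X;N,Q|V_k).
\]
We have $U_k+N=(1+\beta/k)(X_2+\dots+X_k)+F$, and $\Pi X_{1:k}$ depends only on $X_{2:k}$. The entropy of the noise in $Q$ therefore cancels, leaving
\begin{equation}\label{eq:ent}
J_k\ge h(U_k+N,Q)-h(F)-h(N,Q|V_k)+h(\sqrt vG).
\end{equation}
Write each entropy as the cross-entropy with its reference minus $\Delta$. Since $Q^\circ$ is independent of $(T_k^\circ,N^\circ)$, the two cross-entropies of $Q$ cancel.

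Per coordinate, the reference variances of $U_k+N$, $F$ and $N$ are $P(k+\beta)$, $cP(1+\beta/k)$ and $\beta P$. The logarithmic terms in \eqref{eq:ent} thus add up to
\[
\frac n2\log\frac{P(k+\beta)\cdot\beta cP}{cP(1+\beta/k)\cdot\beta P}=\frac n2\log k .
\]
It remains to compare second moments with their reference values. For $N$ they are equal. Since $T$ and $U$ have the same law, $\E\langle T,\e\rangle=D/2$. After averaging over labelings,
\[
\E\langle X_1,\e\rangle=\frac D{2m},\qquad \E\langle U_k,X_1^\perp\rangle=0,\qquad \E\|U_k\|^2=nkP+\Big(1-\frac km\Big)D,
\]
where the middle identity uses $\sum_{i\le k}X_i^\perp=0$. So $\E\|U_k+N\|^2$ is at least its reference value, and $\E\|F\|^2$ exceeds its reference value by at most $D$. The latter excess costs at most $D/(2cP)$ in \eqref{eq:ent}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:epi}}\label{sec:prop}

We apply Lemma~\ref{lem:tilt} at three noise levels. The first yields an auxiliary bound. The second gives a surplus proportional to $b(10)$, and the third shows that this surplus covers any deficit in $\Gamma_r$.

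\emph{Step 1: large noise.} For $i\le k$, let $M_i=X_i^\perp+\sqrt P(G_i-\frac1k\sum_{j\le k}G_j)$. Put $\Lambda_k=\Delta(M_1,\dots,M_k|V_k)$. We claim that
\begin{equation}\label{eq:large}
0\le\Lambda_k\le\Gamma_k+\frac{11D}P+\frac{7k}6\,b(P/6).
\end{equation}
Take $\beta=1/(2\mu)$, so that $c=1/2$ and $v=P/(4\mu)$, and include $Q$. Then $(N,Q)$ can be realized as $(-\beta M_1,\Pi M)$. This is an invertible linear image of $M$, whose blocks sum to zero. Hence $\Delta(N,Q|V_k)=\Lambda_k$. By \eqref{eq:shift} with $t=v/5$,
\[
\Delta(U_k+N,Q)\le\frac{10D}P+\Delta\big(T_k-\beta X_1^\perp+\sqrt{4v/5}\,G,\ Q\big).
\]
Rescale the last tuple to have standard noise, and put $x=1/(k-1)$. The coefficient vector of $X_1$ has squared norm at most $5/(4P)$. For $2\le i\le k$, that of $X_i$ has squared norm
\[
\frac{5(1+x/2)^2}{P(1+x)}+\frac{1-x}P\le\frac{5(1+x/8)+1-x}{P}\le\frac6P .
\]
Lemma~\ref{lem:noise} with $u=P/6$ bounds the last divergence by $\frac{7k}6b(P/6)$. Lemma~\ref{lem:tilt} and $\Delta(F)\ge0$ now give \eqref{eq:large}.

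\emph{Step 2: small noise, all clients.} We claim that
\begin{equation}\label{eq:small}
\Gamma_m+\delta+0.065D\ge0.96\,b(10).
\end{equation}
Take $k=m$, $\beta=2/P$ and $Q$ empty. Then $c\ge0.995$ and $v=2c$. Split $N=N'+G'$, where $N'=-\frac2PX_1^\perp+\sqrt{2c-1}\,G$ has reference variance $1$. The vector $U+G'$ has the law of $Y$, and its reference is independent of that of $N'$. Since $U$ is a function of $V$, the chain rule and convexity give
\[
\Delta(U+N)\le\Delta(U+G',N')\le\delta+\Delta(N'|V).
\]
Let $\tilde M_i=M_i+\sqrt{2P/m}\,G_0$. The references of the $\tilde M_i$ are independent, each with variance $2P$. Divergence from a product measure is superadditive, so $\Delta(\tilde M_1|V)\le\Lambda_m/m$ after averaging.

Put $\theta=8/P$. Given $V$, the vector $-N'$ has the law of $\sqrt{\theta/(2P)}\,\tilde M_1+\sqrt{1-\theta}\,G$. Applying \eqref{eq:epi} conditionally on $V$ gives $\Delta(N'|V)\le8\Lambda_m/(mP)$.

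Finally, \eqref{eq:shift} with $t=10c^2-2c\ge7.9$ gives $b(10)\le\Delta(F)+D/15.8$. Insert these bounds and \eqref{eq:large} into Lemma~\ref{lem:tilt}, and use $b(P/6)\le b(10)$:
\[
\Big(1+\frac8{mP}\Big)\Gamma_m+\delta+\Big(\frac1{2cP}+\frac1{15.8}+\frac{88}{mP^2}\Big)D\ge\Big(1-\frac{28}{3P}\Big)b(10).
\]
The coefficient of $D$ is at most $0.065$, and that of $b(10)$ is at least $0.976$. Dividing by $1+8/(mP)\in[1,1.01]$ and using $\delta,D\ge0$ proves \eqref{eq:small}.

\emph{Step 3: intermediate noise, honest clients.} We claim that
\begin{equation}\label{eq:mid}
\frac{\Gamma_r}{r-1}+0.06D\ge-0.8\,b(10).
\end{equation}
Take $k=r$, $\beta=1/10$ and $Q$ empty. Then $c\ge0.9$ and $v\ge36$. Since $c^2P/6-v\ge18$, two uses of \eqref{eq:shift} give
\[
\Delta(F)\ge b(P/6)-\frac D{36},\qquad
\Delta(U_r+N)\le\frac D{26}+\Delta\big(T_r-\beta X_1^\perp+\sqrt{v-13}\,G\big).
\]
In the last term, split the clients into two groups of size at most $\lceil r/2\rceil$, and give each group half of the noise. Every coefficient is at most $1.05$, and each half has variance at least $11.5>10\cdot1.05^2$. So Lemma~\ref{lem:noise} applies to each group with $u=10$.

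Combine the two groups by \eqref{eq:epi}, whose weights do not depend on the labeling. After averaging, the term is at most $1.025\lceil r/2\rceil b(10)$. Lemma~\ref{lem:tilt} gives
\[
\Gamma_r+\Big(\frac1{720}+\frac1{36}+\frac1{26}\Big)D\ge b(P/6)-1.025\lceil r/2\rceil\,b(10).
\]
By \eqref{eq:large}, $b(P/6)\ge-\frac6{7r}(\Gamma_r+11D/P)$. Therefore
\[
\Big(1+\frac6{7r}\Big)\Gamma_r+0.08D\ge-1.025\lceil r/2\rceil\,b(10).
\]
Divide by $z=(r-1)(1+\frac6{7r})\ge10/7$. The ratio $\lceil r/2\rceil/z$ equals $7/10$ for $r=2$, equals $7/9$ for $r=3$, and is at most $3/4$ for $r\ge4$. This proves \eqref{eq:mid}.

Adding \eqref{eq:small} and \eqref{eq:mid} proves the proposition. \qed

\subsection{Proof of Theorem~\ref{thm:ach}}

We first extend the leftover hash lemma to several vectors that share one hash. For a row vector or matrix $M$ with $q$ columns and a subspace $\mathcal V\subseteq\F_p^q$, write $M\mathcal V=(Ma)_{a\in\mathcal V}$.

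\begin{lemma}\label{lem:hash}
Let $(M_l,E_l)_{l\le n}$ be i.i.d.\ on a fixed finite set, where the $M_l\in\F_p^q$ are the rows of $M$. Let $L\in\F_p^{k\times n}$ be independent and uniform, with $\frac kn\log p\to\alpha$. Suppose that $H(M_1\mathcal V|E_1)>\alpha\dim\mathcal V$ for every subspace $\mathcal V\ne0$. Then $(L,E,LM)$ is within $e^{-\Omega(n)}$ in total variation of $(L,E)$ together with an independent uniform matrix.
\end{lemma}

\begin{proof}
For small $\epsilon>0$, call $(M,E)$ typical if, for every $\mathcal V\ne0$, the value of $M\mathcal V$ has conditional probability at most $e^{-n(\alpha\dim\mathcal V+\epsilon)}$ given $E$. By the Chernoff bound, atypical pairs have exponentially small probability.

Fix $E$. Let $\pi$ be the conditional law of $M$ restricted to typical values, and let $|\pi|\le1$ be its mass. If $M-M'$ has right kernel $\mathcal V$, then $\Pr[LM=LM']=p^{-k(q-\dim\mathcal V)}$. Grouping pairs by their kernel gives
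\[
p^{kq}\,\E_L\sum_y\big(\pi\{LM=y\}-|\pi|p^{-kq}\big)^2\le\sum_{\mathcal V\ne0}p^{k\dim\mathcal V}e^{-n(\alpha\dim\mathcal V+\epsilon)}=e^{-\Omega(n)} .
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

Let $\zeta_1,\dots,\zeta_m$ be independent $\mathrm{Bin}(B,\frac12)$ scalars, and let $\tau_k=\sum_{i\le k}\zeta_i$. Let $Y_*$ be the corresponding scalar channel output. Define
\[
\eta=H(\tau_m|Y_*),\qquad \kappa=\frac{H(\zeta_{1:r}|\tau_r)}{r-1}=H(\zeta_1)-\frac{H(\tau_r)-H(\zeta_1)}{r-1}.
\]
The next lemma uses the familiar symmetry argument for semistability of lattices \cite{grayson}.

\begin{lemma}\label{lem:sub}
For a subspace $\mathcal V$ of $\F_p^r/\langle\mathbf 1\rangle$, let $\varphi(\mathcal V)=H(\zeta_{1:r}\mathcal V\mid\tau_r)$. This is well defined because $\tau_r$ is given. Then $\varphi(\mathcal V)\ge\kappa\dim\mathcal V$.
\end{lemma}

\begin{proof}
Submodularity of entropy gives
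\[
\varphi(\mathcal V+\mathcal V')+\varphi(\mathcal V\cap\mathcal V')\le\varphi(\mathcal V)+\varphi(\mathcal V').
\]
Hence the nonzero subspaces that minimize $\varphi(\mathcal V)/\dim\mathcal V$ are closed under sums. Their total sum $\mathcal V^*$ is a minimizer and is invariant under permutations of the clients.

The space $\mathcal V^*$ contains the class of a nonconstant vector. Swapping two unequal coordinates and subtracting shows that it contains a difference of two standard basis vectors. By invariance it contains all such differences. Since $p>r$, these span the quotient. So $\mathcal V^*$ is the whole space, and the minimum ratio is $\kappa$.
\end{proof}

\emph{Parameters.} As $B\to\infty$, we have $H(\tau_k)=\frac12\log(\pi ekB/2)+o(1)$. Also $I(\tau_m;Y_*)\to\frac12\log(1+mP')$, by the central limit theorem, lower semicontinuity of mutual information, and the Gaussian upper bound. Letting $P'\uparrow P$ afterwards,
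\begin{equation}\label{eq:lim}
H(\zeta_1)-\eta\to\tfrac12\log(\tfrac1m+P),\qquad \kappa-\eta\to C_0 .
\end{equation}
Fix $B$, $P'$ and $R_0>\eta$ with $R_0+R<\kappa\le H(\zeta_1)$, and fix any prime $p>mB$. Take $d_0=\lceil nR_0/\log p\rceil$ and $d=\lceil nR/\log p\rceil$.

\emph{An ideal experiment.} Fix updates $w_1,\dots,w_m$. Draw the $\xi_i$ from $\mathrm{Bin}(B,\frac12)^{\otimes n}$, independently of each other and of $L$, and then set $o_i=L\xi_i-(0,w_i)$. By Lemma~\ref{lem:hash} with $q=1$, these offsets are exponentially close to being uniform and independent of $L$. Given the seed, the $\xi_i$ have the law used in Algorithm~\ref{alg}. The power limit fails with exponentially small probability, since $P'<P$. It therefore suffices to analyze this experiment without the power cutoff.

\emph{Reliability.} Choose $0<\epsilon<R_0-\eta$. At most $e^{n(\eta+\epsilon)}$ values of $\t
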